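# Coexisting Memories and Equilibrium Mixed States in a Neural Network with Slowly Unlearning Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Hopfield network with a fixed number $p\ge2$ of patterns, whose interactions evolve slowly under noise and an anti-Hebbian term. Its stationary state has a negative replica number $n$. We ask which states the neurons occupy in equilibrium, and obtain three rigorous results. For all parameters, unlearning leaves the boundary of the ordered region fixed, but inside that region several patterns coexist with non-vanishing probability. Below the critical temperature of the noiseless model and for weak synaptic noise, the Gibbs weights of the $p$ memories follow the Dirichlet law with parameters $|n|/p$, and the saddle point equations hold with $n/p$ in place of $n$. In a scaling window at the multicritical point, there is a sharp threshold of $|n|$ above which mixtures of patterns acquire a positive equilibrium weight. We compute the threshold and the mean purity of the occupied states in this scaling limit.

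## 1. Introduction

This paper concerns a network whose interactions slowly unlearn the correlations produced by its neurons. When the neurons are much faster than the interactions, the stationary law of the interactions is a Gaussian law weighted by a power $Z^n$ of the partition function. This situation is known as partial annealing [1]. Uezu, Abe, Miyoshi and Okada [2] analysed it by the replica method, with a Hopfield bias and a learning coefficient $\varepsilon$ proportional to $n$. They mainly treated $\varepsilon>0$, and remarked that the phase diagram seems to change little for unlearning, $\varepsilon<0$.

We ask which states the neurons occupy under unlearning, and with what weights. Unlearning was proposed as a way to suppress spurious states and to equalize the memories [3]. We prove that at weak synaptic noise it makes the memories coexist, and we find the law of their weights. Near the multicritical point it can have the opposite of its intended effect: it turns spurious mixtures into equilibrium states.

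Related problems have been studied before. Unlearning with prescribed interaction matrices was analysed in [4]. Negative $n$ was studied by Dotsenko, Franz and Mézard [5], and their network with moving patterns was recently revisited under a replica symmetric assumption [6]. Rigorous results on the free energy of the Sherrington–Kirkpatrick (SK) model at $n<0$ are found in [7, 8]. The weights of the random energy model at $n<0$ are known exactly [9]. The replica counting formulae of [9], applied formally to $p$ blocks of size $n/p$, give the Dirichlet moments derived below. For quenched interactions, the mixtures of the noiseless Hopfield model are at best metastable [10]. Quenched phase selection is treated in [11], and spin glasses with Mattis interactions in [12]. To our knowledge, neither the replacement of $n$ by $n/p$ in this model nor the transition to mixed states has been predicted.

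Section 2 formulates the model and gives a variational principle. Section 3 contains the results valid for all parameters. Section 4 solves the model for weak synaptic noise, and section 5 derives the transition to mixed states. Section 6 is a summary and discussion. Two technical estimates are proved in the appendices.

## 2. Formulation

### 2.1. Model

There are $N$ neurons $\sigma_i=\pm1$ at temperature $T=1/\beta$, and a fixed number $p\ge2$ of patterns. We assume that the empirical distribution of $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ tends to the uniform law on $\{\pm1\}^p$, as it almost surely does for random patterns. The average over a uniform $\xi$ is written $[\cdots]$.

The interactions of [2] obey
$$\tau\frac{dJ_{ij}}{dt}=\frac{\varepsilon}{N}\langle\sigma_i\sigma_j\rangle+\frac{K}{N\sqrt p}\,\xi_i\cdot\xi_j-\mu J_{ij}+\sqrt{\frac{\tau}{N}}\,\eta_{ij}(t),\qquad i<j.$$
Here $\langle\cdot\rangle$ is the Gibbs average for the current interactions, and the $\eta_{ij}$ are independent white noises of strength $2\tilde T$. We take $\varepsilon<0$ and put
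$$b=\frac{\beta K}{\mu\sqrt p},\qquad \kappa=\frac{\beta^2\tilde T}{\mu},\qquad a=-n=\frac{|\varepsilon|T}{\tilde T}.$$

Write $\beta J_{ij}=b\,\xi_i\cdot\xi_j/N+\sqrt{\kappa/N}\,g_{ij}$, and let $P$ be the standard Gaussian law of $g$, with expectation $E$. The stationary law is
$$dP_a\propto Z^{-a}\,dP,\qquad Z=\sum_\sigma e^{X(\sigma)+\frac{bN}{2}|\mathbf m(\sigma)|^2},$$
where
$$X(\sigma)=\sqrt{\frac\kappa N}\sum_{i<j}g_{ij}\sigma_i\sigma_j,\qquad \mathbf m=(m_1,\dots,m_p)=\frac1N\sum_i\xi_i\sigma_i .$$
Its expectation is $E_a$. Replicas $\sigma^1,\sigma^2,\dots$ are independent Gibbs samples with the same $g$, and $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$. The letter $z$ denotes a standard Gaussian variable or vector. The symbol $o_N(1)$ refers to $N\to\infty$ at fixed parameters.

### 2.2. Gaussian inequalities and symmetry

For a convex Lipschitz function $F$ of a Gaussian vector, let $dP^F\propto e^{-aF}dP$ and
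$$\mathcal F_a(F)=-a^{-1}\ln Ee^{-aF},\qquad \mathcal F_0(F)=EF.$$
We use four known facts. Relative entropy is denoted by KL.

* **(G1)** [13] If $Y$ is $L$-Lipschitz, then $\ln E^Fe^{\lambda(Y-E^FY)}\le\lambda^2L^2/2$. Hence $\mathrm{Var}^FY\le L^2$, and $|E'Y-E^FY|\le L\sqrt{2\,\mathrm{KL}(P'|P^F)}$ for every law $P'$. Also $\mathrm{KL}(P^F|P)\le a^2\mathrm{Lip}(F)^2/2$.
* **(G2)** $\mathcal F_a(F)=\min_{P'}\{E'F+a^{-1}\mathrm{KL}(P'|P)\}$, and the minimum is attained at $P^F$.
* **(G3)** (Prékopa [14]) If $F(g,y)$ is jointly convex, then $\mathcal F_a(F(\cdot,y))$ is convex in $y$.
* **(G4)** (Chen [8], Theorems 1 and 2) $\mathcal F_a(F)$ is convex in $a$, and $EF-\frac a2\mathrm{Var}\,F\le\mathcal F_a(F)\le EF$ for $a\ge0$.

For $t\in\mathbb R^p$ define
$$F_t=\ln\sum_\sigma e^{X(\sigma)+Nt\cdot\mathbf m(\sigma)}.$$
Let $O$ be a signed permutation of the coordinates of $\mathbb R^p$. There is a permutation $i\mapsto i'$ of the sites with $\xi_{i'}=O\xi_i$ for all but $o(N)$ sites. Put $g^O_{ij}=g_{i'j'}$. Uniformly in $g$ and in bounded $t$,
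$$F_t(g^O)=F_{Ot}(g)+o(N),\qquad \ln Z(g^O)=\ln Z(g)+o(N).\tag{1}$$
So the laws of $g^O$ and $g$ under $P_a$ have relative entropy $o(N)$. By (G1),
$$E_aY(g^O)=E_aY(g)+o_N(1)\quad\text{if } \mathrm{Lip}(Y)=O(N^{-1/2}).\tag{2}$$

### 2.3. Variational principle

For a finitely supported probability measure $\pi$ on $\mathbb R^p$, put
$$\Phi_a=\frac1N\mathcal F_a(\ln Z),\qquad \Psi_a(\pi)=\frac1N\mathcal F_a\Big(\int F_t\,d\pi\Big)-\int\frac{|t|^2}{2b}\,d\pi .$$
By Hölder's inequality, $\Psi_a$ is concave in $\pi$. Let $\pi_N$ be the law of $b\,\mathbf m(\sigma)$ under $E_a\langle\cdot\rangle$.

**Lemma 1.** *For every $\pi$, we have $\Psi_a(\pi)\le\Phi_a\le\Psi_a(\pi_N)+o_N(1)$.*

*Proof.* The first inequality follows from $\frac b2|\mathbf m|^2\ge t\cdot\mathbf m-|t|^2/2b$.

For the second, let $Z_t$ be the part of $Z$ with $b\,\mathbf m=t$. There are at most $(N+1)^p$ such values of $t$, and $\ln Z_t\le F_t-N|t|^2/2b$. By (G3), the function $\phi(y)=\mathcal F_a(\ln\sum_te^{y_t}Z_t)$ is convex. Its gradient at $y=0$ is $\pi_N$.

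Take $F=\int\ln Z_t\,d\pi_N$ and $y_t=-E^F\ln Z_t$. Convexity and (G2) give
$$N\Phi_a=\phi(0)\le\phi(y)+E^FF\le E^F\ln\sum_te^{y_t}Z_t+\mathcal F_a(F).$$
The first term on the right is $O(\sqrt{N\ln N})$ by (G1). The second is at most $N\Psi_a(\pi_N)$. ∎

## 3. Coexistence of patterns

The limit $\mathsf p(t)=\lim EF_t/N$ exists [15]. It is the quenched SK free energy in the random field $t\cdot\xi$. By Gaussian concentration, $\Phi_0\to\sup_t\{\mathsf p(t)-|t|^2/2b\}$. We say that $(b,\kappa)$ is in the *ordered region* if this supremum exceeds $\mathsf p(0)$. The definition does not involve $\varepsilon$.

**Theorem 1.** *Let $b,\kappa,a>0$.*

*(i) If $\psi$ is a function of $\sigma^1,\dots,\sigma^k$ with $|\psi|\le1$, then for every $\nu$*
$$\Big|E_a\Big\langle\psi\Big\{(a+k)\,m_\nu(\sigma^{k+1})^2-\sum_{l\le k}m_\nu(\sigma^l)^2-aE_a\langle m_\nu^2\rangle\Big\}\Big\rangle\Big|\le\sqrt{\frac2{\kappa N}}.\tag{3}$$

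*(ii) Outside the ordered region, $E_a\langle|\mathbf m|^2\rangle\to0$. Inside it, for all $\nu,\nu'$,*
$$\liminf_{N\to\infty}E_a\big(\langle m_\nu^2\rangle\langle m_{\nu'}^2\rangle\big)>0 .$$

Relation (3) is of Ghirlanda–Guerra type [16]. Because $P_a$ is strongly log-concave, no perturbation of the model is needed.

*Proof.* (i) Put $Y=\sum_{i<j}\xi_i^\nu\xi_j^\nu g_{ij}$, $c_N=\sqrt\kappa N^{3/2}/2$ and $s_l=m_\nu(\sigma^l)^2-1/N$. Integration by parts gives
$$E_aY\langle\psi\rangle=c_NE_a\Big\langle\psi\Big\{\sum_{l\le k}s_l-(a+k)s_{k+1}\Big\}\Big\rangle,\qquad E_aY=-ac_NE_a\langle s_1\rangle.\tag{4}$$
The left side of (3) is therefore $|\mathrm{Cov}_a(Y,\langle\psi\rangle)|/c_N$. By (G1), $\mathrm{Var}_aY\le N^2/2$, which gives (3). We also note from (2) and (4) that
$$E_a\langle m_\nu^2\rangle=p^{-1}E_a\langle|\mathbf m|^2\rangle+o_N(1).\tag{5}$$

(ii) We use Chatterjee's bound $\mathrm{Var}\,F_0=o(N)$ [17]. In the ordered region, choose $t$ with $\gamma=\mathsf p(t)-|t|^2/2b-\mathsf p(0)>0$. Lemma 1 and (G4), applied to $\pi=(1-\lambda)\delta_0+\lambda\delta_t$, give
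$$\liminf\Phi_a\ge\mathsf p(0)+\lambda\gamma-a\kappa\lambda^2/4,$$
which exceeds $\mathsf p(0)$ for small $\lambda$. Lemma 1 also gives
$$\Phi_a\le\mathsf p(0)+b\sqrt p\,E_a\langle|\mathbf m|\rangle+o_N(1).$$
Hence $\liminf E_a\langle|\mathbf m|^2\rangle>0$. Taking $k=1$ and $\psi=m_{\nu'}^2$ in (3), we get
$$(1+a)E_a\big(\langle m_\nu^2\rangle\langle m_{\nu'}^2\rangle\big)\ge aE_a\langle m_\nu^2\rangle E_a\langle m_{\nu'}^2\rangle-o_N(1).$$
Together with (5), this proves the claim.

Outside the ordered region, $\Psi_a(\delta_0)\le\Phi_a\le\Phi_0$, and both bounds tend to $\mathsf p(0)$. By convexity in $a$,
$$\mathrm{KL}(P_a|P)=-a^2N\partial_a\Phi_a\le aN(\Phi_0-\Phi_a)=o(N).$$
Then (G1) gives $E_aY=o(N^{3/2})$, and (4) gives $E_a\langle m_\nu^2\rangle\to0$. ∎

Thus unlearning does not move the boundary of the ordered region, in agreement with the remark in [2]. Inside the region, a description in which all replicas condense on one pattern fails for every $\varepsilon<0$.

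## 4. Saddle point equations for weak synaptic noise

Put $\theta=a\kappa=\beta|\varepsilon|/\mu$, which does not depend on $\tilde T$. For $b>1$, let $m_0$ be the positive solution of
$$m_0=\tanh(bm_0-\theta m_0^3/p).$$
It is unique because $m^{-1}\mathrm{artanh}\,m+\theta m^2/p$ increases from $1$ to $\infty$.

Let $\nu(\sigma)$ be the first index that maximizes $|m_\nu(\sigma)|$, and let $\varsigma(\sigma)$ be the sign of that overlap. The weight of memory $\nu$ is $w_\nu=\langle1_\nu\rangle$, where $1_\nu$ is the indicator of $\nu(\sigma)=\nu$.

**Theorem 2.** *Fix $p\ge2$, $b>1$ and $\bar\theta>0$. There are $\kappa_0,\delta_0>0$ such that the following hold for $0<\kappa<\kappa_0$ and $0<\theta\le\bar\theta$.*

*(i) With $\Xi=bm+\sqrt{\kappa q}\,z$, the equations*
$$m=\frac{E\cosh^{n/p}\Xi\,\tanh\Xi}{E\cosh^{n/p}\Xi},\qquad q=\frac{E\cosh^{n/p}\Xi\,\tanh^2\Xi}{E\cosh^{n/p}\Xi}\tag{6}$$
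*have exactly one solution $(m,q)$ within distance $\delta_0$ of $(m_0,m_0^2)$.*

*(ii) Let $e_1,\dots,e_p$ be the coordinate vectors. In probability under $E_a\langle\cdot\rangle$, as $N\to\infty$,*
$$\mathbf m(\sigma)-\varsigma(\sigma)\,m\,e_{\nu(\sigma)}\to0,\qquad R(\sigma,\sigma')-\varsigma(\sigma)\varsigma(\sigma')\,q\,\delta_{\nu(\sigma)\nu(\sigma')}\to0.\tag{7}$$

*(iii) Under $P_a$, the vector $(w_1,\dots,w_p)$ converges in law to the Dirichlet distribution with density proportional to $\prod_\nu w_\nu^{|n|/p-1}$.*

Equations (6) are those of the Hopfield attractor in [2], except that the exponent there is $n$. The proof occupies the rest of this section.

### 4.1. The stationary interactions

Let $b_0=b-\theta m_0^2/p=m_0^{-1}\mathrm{artanh}\,m_0$. For $\theta\in[0,\bar\theta]$ it stays in a compact subset of $(1,\infty)$.

We recall the noiseless model [10]. The function
$$H_0(t)=[\ln2\cosh(t\cdot\xi)]-|t|^2/2b_0$$
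has exactly the $2p$ global maximizers $\pm b_0m_0e_\nu$. Indeed, $\ln\cosh\sqrt s$ is strictly concave, and $(t\cdot\xi)^2$ is constant only when $t$ lies on an axis. At these points the Hessian is $1-m_0^2-1/b_0<0$ times the identity.

Regard $g$ as a symmetric matrix with zero diagonal, and put
$$\Pi=\frac1N\sum_\nu\xi^\nu\xi^{\nu\top},\qquad B=b\Pi+\sqrt{\frac\kappa N}\,g,\qquad \Sigma=\frac1NE_a\langle\sigma\sigma^\top\rangle,\qquad \bar B=b\Pi-\theta\Sigma .$$
Integration by parts gives $E_aB=\bar B+\theta N^{-1}\mathrm{Id}$. By (G1) and a $1/4$-net of the unit sphere,
$$P_a(\|g-E_ag\|>2r)\le2\cdot9^Ne^{-r^2/4}.$$
So for large $N$, we have $\|B-\bar B\|\le7\sqrt\kappa$ both in mean and with probability $1-o_N(1)$.

Let $\phi(M)=N^{-1}\ln\sum_\sigma e^{\sigma^\top M\sigma/2}$. Put $\Sigma_0=m_0^2\Pi/p$ and $B_0=b_0\Pi=b\Pi-\theta\Sigma_0$. The tangent inequality for the convex function $\phi$ at $B$, averaged over $P_a$, gives
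$$\phi(B_0)\ge\phi(\bar B)+\tfrac12\mathrm{tr}\,\Sigma(B_0-\bar B)-7\sqrt\kappa .$$
The product measures with means $m_0\xi^\nu$ are asymptotically optimal in the Gibbs variational principle for $\phi(B_0)$. Using them as trial measures for $\phi(\bar B)$ and averaging over $\nu$, we get
$$\phi(\bar B)\ge\phi(B_0)+\tfrac12\mathrm{tr}\,\Sigma_0(\bar B-B_0)-o_N(1).$$
Since $B_0-\bar B=\theta(\Sigma-\Sigma_0)$, the sum of these inequalities gives $\mathrm{tr}(B_0-\bar B)^2\le14\theta\sqrt\kappa+o_N(1)$. Therefore, with probability $1-o_N(1)$,
$$B=b_0\Pi+W,\qquad\|W\|\le\delta:=8\sqrt\kappa+4\bar\theta^{1/2}\kappa^{1/4}.\tag{8}$$
This bound has a margin of $\sqrt\kappa$, so it also holds with high probability for each $g^O$.

### 4.2. The occupied states

Let $\langle\cdot\rangle_{W,y}$ be the Gibbs average with weight $\exp(\frac12\sigma^\top W\sigma+y\cdot\sigma)$. The following lemma is proved in appendix A.

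**Lemma 2.** *Let $\|W\|,\|W'\|\le\delta\le1/6$. The covariance matrix of $\sigma$ under $\langle\cdot\rangle_{W,y}$ is within $6\delta$ in norm of a diagonal matrix with entries $d_i\in[0,1]$ satisfying $\sum_i|d_i-\cosh^{-2}y_i|\le C\sqrt\delta N$. Moreover,*
$$|\langle\sigma\rangle_{W,y}-\langle\sigma\rangle_{W',y'}|\le2|y-y'|+C\sqrt N\|W-W'\|.$$
*The constant $C$ is absolute.*

Write $\langle\cdot\rangle_t$ when $y_i=t\cdot\xi_i$. The Gibbs measure is the mixture of the $\langle\cdot\rangle_t$ with density proportional to $e^{NH_N(t)}$, where
$$H_N(t)=\frac1N\ln\sum_\sigma e^{\frac12\sigma^\top W\sigma+Nt\cdot\mathbf m}-\frac{|t|^2}{2b_0}.$$
Given $\sigma$, the variable $t$ is Gaussian with mean $b_0\mathbf m(\sigma)$ and variance $b_0/N$ per coordinate.

On the event (8), $H_N$ and its Hessian are within $O(\sqrt\delta)+o_N(1)$ of those of $H_0$ on bounded sets. Hence, for small $\kappa_0$, the function $H_N$ is uniformly concave in fixed small balls around the points $\pm b_0m_0e_\nu$. Outside these balls it is below its maximum by a fixed amount, and it decreases quadratically at infinity.

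Put $r_N(t,t')=\langle\sigma\rangle_t\cdot\langle\sigma\rangle_{t'}/N$. By Lemma 2, $R-r_N(t,t')\to0$ for independent samples from $\langle\cdot\rangle_t$ and $\langle\cdot\rangle_{t'}$.

On the event (8), both $H_N$ and $r_N$ are locally Lipschitz in $t,t'$, uniformly in $N$, and $O(N^{-1/2})$-Lipschitz in $g$. Extend $r_N$ to all $g$ with the same constant. By (G1), every subsequence has a further subsequence along which $H_N$ and $r_N$ converge in probability, locally uniformly, to deterministic functions $H$ and $r$. By (2),
$$H(Ot)=H(t),\qquad r(Ot,Ot')=r(t,t').$$
Spin reversal gives $r(t,-t')=-r(t,t')$.

Each ball contains exactly one maximizer of $H$, so by symmetry the maximizers are $\pm\bar te_\nu$ for some $\bar t$. Reversing the coordinate $\nu'$ shows that $r(\bar te_\nu,\bar te_{\nu'})=0$ for $\nu\ne\nu'$. This proves (7) along the subsequence, with $m=\bar t/b_0$ and $q=r(\bar te_1,\bar te_1)$. By uniform concavity and Lemma 2, $(m,q)$ is within $O(\sqrt\delta)$ of $(m_0,m_0^2)$.

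### 4.3. The weights

In (3), take for $\psi$ the indicator of a given sequence of labels $\nu(\sigma^1),\dots,\nu(\sigma^k)$. By (5) and (7), the limiting conditional probability that the next label equals $\nu$ is
$$\frac{a/p+\#\{l\le k:\nu(\sigma^l)=\nu\}}{a+k}.$$
This is Pólya's urn. So all joint moments of $w$ converge to those of the Dirichlet law, which proves (iii).

We need one property of that law. For $c_1,\dots,c_p>0$, put $w'_\nu=c_\nu w_\nu/(c\cdot w)$. Then for bounded $\psi$,
$$E\big\{(c\cdot w)^{-a}\psi(w')\big\}=\prod_\nu c_\nu^{-a/p}\;E\psi(w).\tag{9}$$
Indeed, in the coordinates $\ln(w_\nu/w_p)$ the density is proportional to $\prod_\nu w_\nu^{a/p}$, and $w\mapsto w'$ is a translation.

### 4.4. The equations

We use the cavity method [18]. Remove a site $i$, and denote by $\langle\cdot\rangle'$ and $P_a'$ the Gibbs average and the stationary law of the remaining system. This is our model with $N-1$ neurons and with $b,\kappa$ multiplied by $1-1/N$. The field on site $i$ is $y(\sigma)=\beta\sum_{j\ne i}J_{ij}\sigma_j$. The law $P_a$ is the product of $P_a'$ and the Gaussian law of $(g_{ij})_j$, reweighted by $(\langle\cosh y\rangle')^{-a}\le1$.

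Consider the joint law of the remaining interactions and of $k$ replicas of the remaining spins. Its density in the full system, relative to the cavity system, is bounded below by a positive constant. This follows from $\cosh y\ge1$ and Jensen's inequality in $(g_{ij})_j$. Hence (7) holds for the cavity system with the same $(m,q)$. By section 4.3, so does (iii). Labels and signs computed with and without site $i$ agree with probability $1-o_N(1)$.

Under the product law, the fields of finitely many replicas therefore converge jointly to
$$y(\sigma^l)=\varsigma_l\,\xi_i^{\nu_l}\,\Xi_{\nu_l}+\sqrt{\kappa(1-q)}\,z_l .$$
Here $\nu_l,\varsigma_l$ are the labels and signs. The variables $\Xi_1,\dots,\Xi_p$ are copies of $\Xi$. They and the $z_l$ are independent of each other and of the labels and signs.

A Gibbs average of $1_\nu\cosh y$ or of $1_\nu\varsigma\sinh y$ differs from its empirical mean over $k$ replicas by $O(k^{-1/2})$ in $L^2$, uniformly in $N$. Letting $N\to\infty$ and then $k\to\infty$, we get, jointly in law,
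$$\langle1_\nu\cosh y\rangle'\to e^{\kappa(1-q)/2}w_\nu\cosh\Xi_\nu,\qquad \xi_i^\nu\langle1_\nu\varsigma\sinh y\rangle'\to e^{\kappa(1-q)/2}w_\nu\sinh\Xi_\nu .$$
Now apply (9) with $c_\nu=\cosh\Xi_\nu$. Under $P_a$,
$$\xi_i^\nu\langle1_\nu\,\varsigma\,\sigma_i\rangle\to w_\nu\tanh\Xi\quad\text{in law},$$
where $w$ is Dirichlet and $\Xi$ is independent of $w$, with its law reweighted by $\cosh^{-a/p}\Xi$.

This holds for every sequence of sites $i=i_N$, so we may average over $i$. By (7), the averaged first and second moments of the left side tend to $mEw_\nu$ and $qEw_\nu^2$. This gives (6).

It remains to prove uniqueness. The reweighted law of $\Xi$ has density proportional to $e^{-V/\kappa}$, where
$$V(y)=\frac{(y-bm)^2}{2q}+\frac\theta p\ln\cosh y$$
is uniformly convex. The derivative of the mean of a function $\psi(\Xi)$ with respect to $m$ or $q$ is $-\kappa^{-1}\mathrm{Cov}(\psi,\partial V)$. By Laplace's method, as $\kappa\to0$ the right side of (6) converges in $C^1$, uniformly in $\theta\le\bar\theta$, to $(\tanh y_*,\tanh^2y_*)$, where $V'(y_*)=0$.

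The limiting map fixes $(m_0,m_0^2)$. Its Jacobian there has rank one and trace
$$\frac{(1-m_0^2)(b_0-\theta m_0^2/p)}{1+\theta m_0^2(1-m_0^2)/p}<1 .$$
The inverse function theorem gives (i). All subsequential limits thus coincide, and Theorem 2 is proved. ∎

## 5. Phase transition to mixed states

We turn to the multicritical point $b=\kappa=1$. For the values $K=\mu=1$ and $p=3$ used in [2], it lies at $T=1/\sqrt3$, $\tilde T=1/3$. In this section, for $b>1$, we define $q$, $v$ and $h$ by
$$q=1-\frac1b,\qquad E\tanh^2(\sqrt v\,z)=q,\qquad h^2=v-\kappa q .$$
The *purity* of a configuration is
$$\mathcal I(\sigma)=\sum_\nu m_\nu^4\big/|\mathbf m|^4,$$
with $\mathcal I=1$ if $\mathbf m=0$. It equals $1$ for a single pattern and $1/k$ for an equal mixture of $k$ patterns.

**Theorem 3.** *Fix $p\ge2$. Let $(b,\kappa,a)$, with $a>0$, run through a sequence such that*
$$q\to0,\qquad\frac{h^2}{q^3}\to\infty,\qquad\frac{h^2}{q^{5/2}}\to0,\qquad\frac{|n|\,q^4}{p\,h^4}\to x\in[0,\infty).\tag{10}$$
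*Then the quantities*
$$\limsup_{N\to\infty}E_a\Big\langle\Big|\frac{|\mathbf m|^2}{h^2}-1\Big|\Big\rangle\qquad\text{and}\qquad\limsup_{N\to\infty}\big|E_a\langle\mathcal I\rangle-I_*\big|$$
*tend to zero, where*
$$I_*=\begin{cases}1,&x\le1,\\[1mm]\dfrac{3+(p-1)/x}{p+2},&x>1.\end{cases}$$

The threshold is thus $|n|\simeq p\,(h/q)^4$, which tends to zero. For example, take $p=3$, $h^2=q^{11/4}$ and $|n|=6q^{3/2}$. Then $I_*=4/5$. For small $q$ and large $N$, configurations of purity below $0.9$ carry at least one sixth of the mean Gibbs weight. As $x\to\infty$, $I_*$ tends to $3/(p+2)$, the value for a uniformly random direction.

In the proof, inequalities hold for all $N$ that are large enough in terms of the parameters. The symbols $O$ and $o$ refer to the limit (10), and $c,C>0$ depend only on $p$ and $x$.

### 5.1. The effective free energy

Put $\ell=\ln\cosh$ and $\ell_r(y)=E\ell(y+\sqrt r\,z)$. Under (10),
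$$v=q+2q^2+O(q^3),\qquad\kappa=1+2q+o(q),\qquad a=o(q).$$
Define
$$f_*=\ln2+\ell_v(0)+\frac\kappa4(1-q)^2-\frac{h^2}{2b},\qquad A=\frac{v^2(1-q)^2-\kappa q^2}{2}=\frac{qh^2}2+O(q^4).$$

Write $t=\sqrt s\,u$ with $|u|=1$, and regard $\pi$ as a law of $(s,u)$. For $\pi_N$ we take $u=e_1$ when $t=0$. Call $\pi$ *symmetric* if it is invariant under signed permutations. For such $\pi$, with $I=\int\sum_\nu u_\nu^4\,d\pi$, counting the nonzero entries of $\int u^{\otimes2}d\pi$ and $\int u^{\otimes4}d\pi$ gives
$$\iint(u\cdot u')^2d\pi\,d\pi=\frac1p,\qquad\iint(u\cdot u')^4d\pi\,d\pi=\frac{\Omega(I)}p,\qquad\Omega(I)=I^2+\frac{3(1-I)^2}{p-1}.\tag{11}$$

The value $I_*$ is the unique maximizer on $[1/p,1]$ of
$$U(I)=\frac I6-\frac x{12}\,\Omega(I).$$
The first term is the preference of binary patterns for pure states. The second is the cost of unlearning, which decreases when the weight is spread over many directions. In appendix B we prove
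$$\Phi_a\ge f_*-\frac{aA}{2p}+h^4U(I_*)-o(h^4).\tag{12}$$

For the matching upper bound, let $\pi$ be the symmetrization of $\pi_N$, so that $I=E_a\langle\mathcal I\rangle$. It is supported on $s\le b^2p$. By Lemma 1, (1) and concavity,
$$\Phi_a\le\Psi_a(\pi)+o_N(1).\tag{13}$$

### 5.2. Interpolation

We use Guerra's interpolation [19], with a cavity field that depends on $u$. Let $q'\in[0,1]$, and let $z_i$ be independent standard Gaussian vectors in $\mathbb R^p$. In $F_t$, replace $X$ by
$$\sqrt\lambda\,X+\sqrt{(1-\lambda)\kappa q'}\sum_i(u\cdot z_i)\sigma_i .$$
By integration by parts, the $\lambda$-derivative of $N^{-1}\mathcal F_a(\int F_t\,d\pi)$ is $\kappa/4$ times
$$(1-q')^2-\int E_\lambda\langle(R-q')^2\rangle_{t,t}\,d\pi+a\iint\Big\{q'^2(u\cdot u')^2+\frac1N-E_\lambda\langle(R-q'u\cdot u')^2\rangle_{t,t'}\Big\}d\pi\,d\pi .$$
Here $E_\lambda$ is the reweighted expectation, and $\langle\cdot\rangle_{t,t'}$ samples one replica from each of the systems $t$ and $t'$. We drop the two negative terms. With $L=\int\ell(t\cdot\xi+\sqrt{\kappa q'}\,u\cdot z)\,d\pi$, viewed as a function of $z$, we get
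$$\Psi_a(\pi)\le\ln2+[\mathcal F_a(L)]+\frac\kappa4(1-q')^2-\int\frac s{2b}\,d\pi+\frac{a\kappa q'^2}{4p}+o_N(1).\tag{14}$$
This holds for every value of $a$. At $a=0$ we may choose $q'$ separately for each $t$, which gives
$$\Psi_0(\pi)\le\int\inf_{q'}f(t,q')\,d\pi+o_N(1),\tag{15}$$
where
$$f(t,q')=\ln2+[\ell_{\kappa q'}(t\cdot\xi)]+\frac\kappa4(1-q')^2-\frac s{2b}.$$

### 5.3. The amplitude

Put $\Delta=(s-h^2)^2/q$ for $s\le q^2$, and $\Delta=s^2$ for $s>q^2$. We claim that
$$f(t,q)\le f_*+\frac{h^4}6\sum_\nu u_\nu^4+C\sqrt q\,(h^4+\Delta),\tag{16}$$
$$\inf_{q'}f(t,q')\le f_*+\frac{h^4}6\sum_\nu u_\nu^4+C\sqrt q\,h^4-c\Delta.\tag{17}$$

Since $\kappa q=v-h^2$, the heat equation for $\ell_r$ gives
$$\ell''_{\kappa q}(0)=1-q+h^2+O(qh^2),\qquad\ell^{(4)}_{\kappa q}(0)=-2+O(q),\qquad f(0,q)=f_*-\frac{h^4}4+O(qh^4).$$
Also $[(u\cdot\xi)^4]=3-2\sum_\nu u_\nu^4$. For $s\le q^2$, Taylor's formula therefore yields
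$$f(t,q)=f_*-\frac{(s-h^2)^2}4+\frac{s^2}6\sum_\nu u_\nu^4+O\big(q(h^4+s^2)\big).$$
This implies (16), because $h^2|s-h^2|\le\sqrt q\,(h^4+\Delta)$. In the same range,
$$\partial_{q'}f(t,q)=\frac\kappa2(h^2-s)+O\big(q(h^2+s)\big),$$
and for $q'\le2q$,
$$\partial^2_{q'}f(t,q')=\frac\kappa2+\frac{\kappa^2}4[\ell^{(4)}_{\kappa q'}(t\cdot\xi)]=O(q).$$
Choosing $q'=q+c_0(s-h^2)/q$ with a small constant $c_0$ gives (17).

Now let $s>q^2$. The function $y^{-4}\{\ell_r(y)-\ell_r(0)-\ell_r''(0)y^2/2\}$ is continuous in $(r,y)$ and strictly negative at $r=0$. So it is at most $-c$ for small $r$ and $|y|\le2p$. Hence
$$f(t,q)\le f(0,q)+h^2s-cs^2\le f_*-cs^2/2,$$
which proves (16) and (17) in this range too.

Put $D=\int\Delta\,d\pi$ and $d=\int|s-h^2|\,d\pi$. Then
$$d\le\sqrt{qD}+D/q^2.\tag{18}$$
Since $\Psi_a\le\Psi_0$, relations (12), (13), (15) and (17) give $D=O(aqh^2+h^4)$. By (10) and (18), $d=o(h^2)$. As $b\to1$, this is the first assertion of Theorem 3.

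### 5.4. The purity

Take $q'=q$. Since $\int s\,d\pi=O(h^2)$, we have $0\le L\le Cq(1+|z|^2)$. Expanding in cumulants,
$$\mathcal F_{2a}(L)=EL-a\,\mathrm{Var}\,L+O(a^2q^3),\qquad a^2q^3=o(h^4).$$
The Hermite expansion in $z$ gives
$$[\mathrm{Var}\,L]=\sum_{k\ge1}\frac{(\kappa q)^k}{k!}\big[|M_k|^2\big],\qquad M_k=\int\ell^{(k)}_{\kappa q}(t\cdot\xi)\,u^{\otimes k}\,d\pi .$$
We keep three terms.

1. For $k=1$, use $[|M_1|^2]\ge[M_1\cdot\xi]^2/p$. The function $[(u\cdot\xi)\,\ell'_{\kappa q}(\sqrt s\,u\cdot\xi)]$ increases with $s$ and equals $\sqrt s\,(1+O(q))$ for $s\le h^2$. So $[M_1\cdot\xi]\ge(h-d/h)(1-Cq)$, and the term is at least $qh^2/p-Cqd-Cq^2h^2$.
2. For $k=2$, use $[|M_2|^2]\ge[\mathrm{tr}\,M_2]^2/p$ and $[\mathrm{tr}\,M_2]=1-q+O(h^2)$. The term is at least $\{v^2(1-q)^2-2qh^2\}/2p-Cq^2h^2$.
3. For $k=4$, we have $M_4=-2\int u^{\otimes4}d\pi+O(q)$. By (11), the term is $q^4\Omega(I)/6p+O(q^5)$.

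Since $q^2h^2=o(q^4)$, we obtain
$$[\mathrm{Var}\,L]-\frac{\kappa q^2}{2p}\ge\frac Ap+\frac{q^4}{6p}\Omega(I)-Cqd-o(q^4).\tag{19}$$

By (G4), $\Psi_a\le\frac12\Psi_0+\frac12\Psi_{2a}$. We bound $\Psi_0$ by (15) and (17), and $\Psi_{2a}$ by (14), (16) and (19). With (13), this gives
$$\Phi_a\le f_*-\frac{aA}{2p}+h^4U(I)-cD+Caqd+o(h^4).$$
By (18) and $a=o(q)$,
$$Caqd-cD\le Caq^{3/2}\sqrt D-\frac c2D\le C'a^2q^3=o(h^4).$$
Comparison with (12) gives $U(I)\ge U(I_*)-o(1)$. Hence $I\to I_*$, and Theorem 3 is proved. ∎

## 6. Summary and discussion

We studied the equilibrium states of the model of [2] under unlearning. The boundary of the ordered region does not depend on $\varepsilon<0$, but the states inside it do.

For $b>1$ and weak synaptic noise, the unlearning is shared among the $p$ memories. Each has the effective replica number $n/p$, and their weights are Dirichlet distributed. In particular, two replicas retrieve the same memory with limiting probability $(1+|n|/p)/(1+|n|)$.

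In the window (10), sharing among the memories ceases to be optimal at $|n|\simeq p\,(h/q)^4$, and weight passes to mixtures. Arbitrarily weak unlearning can therefore create spurious equilibrium states at suitable temperatures.

Several questions remain. Theorem 3 determines the mean purity in the scaling limit. It does not say which mixtures occur for $x>1$, and for $x\le1$ it does not exclude a vanishing impurity. We have not continued the transition line beyond the window. Our results concern equilibrium weights at fixed $p$, so basins of attraction and the positive loading rate raised in [2] are outside their scope.

## Appendix A. Weakly coupled spins

We prove Lemma 2 with the decomposition of Bauerschmidt and Bodineau [20]. Put $M=W+2\delta\,\mathrm{Id}$, whose spectrum lies in $[\delta,3\delta]$. Given $\sigma$, let $\zeta$ be Gaussian with mean $M\sigma$ and covariance $M$. Then $E|\zeta|^2\le5\delta N$.

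Given $\zeta$, the spins are independent with means $\tanh(y_i+\zeta_i)$. The density of $\zeta$ is proportional to
$$\exp\Big(-\frac12\zeta^\top M^{-1}\zeta+\sum_i\ln\cosh(y_i+\zeta_i)\Big).$$
The negative Hessian of the exponent is at least $1/(3\delta)-1\ge1/(6\delta)$. So $\zeta$ satisfies the Poincaré inequality with constant $6\delta$. Conditioning on $\zeta$ gives the first assertion, with $d_i=E\cosh^{-2}(y_i+\zeta_i)$. In particular the covariance has norm at most $2$, which gives the Lipschitz bound in $y$.

Let $Q$ be symmetric with zero diagonal. By the Efron–Stein inequality, the conditional variance of $\sigma^\top Q\sigma$ is at most $CN\|Q\|^2$. Its conditional mean is a $2\sqrt N\|Q\|$-Lipschitz function of $\zeta$. Hence
$$\mathrm{Var}(\sigma^\top Q\sigma)\le CN\|Q\|^2.$$
The same holds for every symmetric $Q$, since removing the diagonal at most doubles the norm. For a unit vector $e$, the derivative of $e\cdot\langle\sigma\rangle_{W,y}$ in the direction $Q$ is $\frac12\mathrm{Cov}(e\cdot\sigma,\sigma^\top Q\sigma)$. The Cauchy–Schwarz inequality gives the Lipschitz bound in $W$. ∎

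## Appendix B. Lower bound on the free energy

We prove (12). Choose a symmetric $\pi$ with $s=h^2$ and $I=I_*$. A suitable combination of the axes and the main diagonals has this property. For $\chi_1,\dots,\chi_N\in\mathbb R^p$, put
$$G_u=\ln\sum_\sigma e^{X(\sigma)+h\sum_i(u\cdot\chi_i)\sigma_i},\qquad S(\chi)=\mathcal F_a\Big(\int G_u\,d\pi\Big).$$
Let $S_{\rm bin}$ and $S_{\rm Gauss}$ be the means of $S/N$ when the $\chi_i$ are independent uniform sign vectors and independent standard Gaussian vectors, respectively.

The function $S$ is symmetric in the sites and changes by a bounded amount when one sign vector changes. So Lemma 1 gives $\Phi_a\ge S_{\rm bin}-h^2/2b-o_N(1)$. It suffices to prove
$$S_{\rm Gauss}-\frac{h^2}{2b}\ge f_*-\frac{aA}{2p}-\frac{aq^4}{12p}\Omega(I_*)-o(h^4),\tag{B.1}$$
$$S_{\rm bin}-S_{\rm Gauss}=\frac{h^4}6I_*+o(h^4).\tag{B.2}$$

### B.1. Gaussian patterns

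Let $\varphi(y)=E\tanh Y\tanh Y'$, where $Y,Y'$ are centred Gaussian variables with variance $v$ and covariance $y$. Its Hermite expansion is
$$\varphi(y)=\sum_{k\ \rm odd}c_k(y/v)^k,\qquad c_k=\frac{v^k}{k!}\big(E\tanh^{(k)}Y\big)^2.$$
We have $\sum_kc_k=q$, $c_1=v(1-q)^2$, $c_3=\frac23q^3+O(q^4)$ and $\sum_{k\ge5}kc_k=O(q^5)$. Since $h^2/q^3\to\infty$,
$$0\le\kappa\varphi'(y)\le\kappa E\cosh^{-4}Y=1-\frac{h^2}v+O(q^2)\le1-\frac{h^2}{2q}.\tag{B.3}$$

We use Chen's theorem on the SK model in a centred Gaussian field of variance $h^2$ ([21], Theorem 1). If $q=E\tanh^2Y$, where $Y$ has variance $\kappa q+h^2$, and if $\kappa E\cosh^{-4}Y\le1$, then
$$\frac1NEG_u\to f_{\rm RS}=\ln2+\ell_v(0)+\frac\kappa4(1-q)^2 .$$
In this subsection $E$ includes the average over $\chi$. By (B.3), the formula holds in a neighbourhood of $(\kappa,h)$. Differentiating the convex free energies in $\sqrt\kappa$ and in $h$ gives $E\langle R^2\rangle\to q^2$ and $E\langle R\rangle\to q$. Thus $R\to q$ within one system.

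Next we compute covariances by the disorder chaos method of [17, 22]. Put $\rho=u\cdot u'$. Gaussian interpolation gives
$$\frac1NE\,\mathrm{Cov}_g(G_u,G_{u'})=\frac\kappa2\int_0^1E\langle R^2\rangle_\lambda\,d\lambda-\frac\kappa{2N}.\tag{B.4}$$
Here $\langle\cdot\rangle_\lambda$ samples one replica from each of the systems $u$ and $u'$, whose couplings have correlation $\lambda$. Expanding in sites and using the Cauchy–Schwarz inequality, we see that $E\langle R^{2k}\rangle_\lambda$ is at most the corresponding moment in one system. Hence $|R|\le q+o_N(1)$ in probability.

Consider the pair of systems constrained to overlap $r'$, and let $r$ be the point of $[-q,q]$ nearest to $r'$. Interpolate to Gaussian cavity fields with variances $\kappa q$ and covariance $\lambda\kappa r$. After the negative squares are dropped, the derivative is at most $\frac\kappa2(1-q)^2+\frac\kappa2(r'-r)^2$.

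At the decoupled end, remove the constraint with a multiplier $\eta$. Use
$$\ln(\cosh\eta+y\sinh\eta)\le\eta y+\eta^2/2\qquad(|y|\le1),$$
and optimize over $\eta$. The constrained free energy is then at most
$$2f_{\rm RS}+\frac\kappa2(r'-r)^2-\frac12\big(\varphi(\lambda\kappa r+h^2\rho)-r'\big)^2.$$
By (B.3), the equation $r=\varphi(\lambda\kappa r+h^2\rho)$ has a unique solution $r_\lambda\in[-q,q]$. The bound is uniformly below $2f_{\rm RS}$ if $r'$ is away from $r_\lambda$ and close enough to $[-q,q]$. Gaussian concentration now gives $R\to r_\lambda$.

Put $\Gamma(y)=\int_0^y\varphi\ge0$. The $\lambda$-derivative of $\Gamma(\lambda\kappa r_\lambda+h^2\rho)-\lambda\kappa r_\lambda^2/2$ is $\kappa r_\lambda^2/2$. So the limit of (B.4) is at most the maximum on $[-q,q]$ of
$$\Lambda(r)=\Gamma(\kappa r+h^2\rho)-\kappa r^2/2 .$$
We have $\Lambda''\le-h^2/2q$ and $\Lambda'(q\rho)=\kappa(\varphi(v\rho)-q\rho)=O(q^3)$. Therefore
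$$\max\Lambda\le\Lambda(q\rho)+O(q^7/h^2)=A\rho^2+\frac{q^4}6\rho^4+o(q^4).$$
Inequality (B.1) follows from (G4), applied for each $\chi$, and from (11).

### B.2. Binary patterns

We use Lindeberg's replacement method. Let each $\chi_i$ independently be a sign vector with probability $\lambda$ and Gaussian otherwise. The $\lambda$-derivative of the mean of $S/N$ is the mean of
$$S(\xi,\chi_2,\dots,\chi_N)-S(z,\chi_2,\dots,\chi_N).$$

Let $E'$ be the reweighted expectation over $g$ at $\chi_1=0$. Let $\omega_u$ be the Gibbs mean of $\sigma_1$ in the system $u$ at $\chi_1=0$. Then
$$S(y,\chi_2,\dots)-S(0,\chi_2,\dots)=\int\ell(h\,u\cdot y)\,d\pi+\Upsilon(hy),$$
where
$$\Upsilon(y)=-\frac1a\ln E'\exp\Big(-a\int\ln\big(1+\omega_u\tanh(u\cdot y)\big)d\pi\Big).$$
The term containing $\ell$ contributes $h^4I_*/6+O(h^6)$ to the derivative.

The derivative of $\ln(1+\omega\tanh r)$ is $\tanh(r+\mathrm{artanh}\,\omega)-\tanh r$. So its derivatives of orders one to four are bounded by $C|\omega|$. Since $a\le1$, the fourth derivatives of $\Upsilon$ are bounded by $Ce^{C|y|}E'\int|\omega_u|\,d\pi$. The vectors $\xi$ and $z$ have equal moments up to order three. Thus (B.2) follows if the mean of $E'\int\omega_u^2\,d\pi$ is $o(1)$, uniformly in $\lambda$.

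Restoring $\chi_1$ changes $\omega_u$ by at most $h|\chi_1|$, and changes the density of $g$ by a factor between $e^{\pm2ah|\chi_1|}$. By exchangeability of the sites, it is enough to show that the mean of $E^\chi\langle R\rangle_u$ is $o(1)$, where $E^\chi$ is the reweighted expectation for $\chi$.

For $\eta>0$, Jensen's inequality gives
$$\eta N\langle R\rangle_u\le4h\sum_i|\chi_i|+V,\qquad V=\ln\langle e^{\eta NR}\rangle_{\rm SK},$$
where the last average is that of the SK model in zero field. By (G1), $E^\chi V\le EV+CaN$.

The number of pairs with overlap $r$ is at most $4^Ne^{-N(r^2/2+r^4/12)}$. For each such pair, $Ee^{X(\sigma)+X(\sigma')}\le e^{\kappa N(1+r^2)/2}$. Since $\kappa>1$, we have $\mathsf p(0)\ge\ln2+1/4$, by the high-temperature solution [23] and monotonicity in $\kappa$. Hence
$$\frac{EV}N\le\kappa-1+\max_r\Big(\eta r-\frac{r^4}{12}\Big)+o_N(1)\le\kappa-1+2\eta^{4/3}+o_N(1).$$
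The mean of $E^\chi\langle R\rangle_u$ is therefore at most $C(h+a+q)/\eta+2\eta^{1/3}$. This is $o(1)$ for $\eta=\sqrt q$, which proves (B.2) and (12). ∎
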